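# THE EXACT WORST CASE OF CYCLIC BLOCK RELAXATION, AND A MINIMAX RELAXATION FACTOR FOR THE PARAFAC PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Harshman (1970) over-relaxed the alternating least squares (ALS) algorithm for PARAFAC, and found by trial that a factor of 1.2 to 1.3 did best overall. Young's theory of successive over-relaxation (SOR) cannot supply such a number. It requires a consistently ordered matrix, and three mutually coupled modes do not in general provide one.

This article determines the largest possible asymptotic convergence factor of cyclic SOR with a constant relaxation factor $0<\omega<2$. The result is exact for $N$ blocks of any sizes, and for any given bounds on the spectrum of the block-scaled positive definite matrix. No ordering condition is needed. When only a lower bound $\lambda$ is given, the worst case is the largest value of $|q|^N$ among the roots of

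$$q^N+\omega(1-\lambda)(q^{N-1}+\dots+q)+\omega-1=0 .$$

For $N=2$ this is Young's equation. For $N=3$ the minimax relaxation factor is obtained in closed form. It lies between 1.20 and 1.27 whenever $\lambda\le 0.15$, and tends to $3-\sqrt3$ as $\lambda\to0$. For any $N\ge3$ the limit is $2/(1+\cot(\pi/N))$.

The same bound governs the local convergence of relaxed ALS at every nondegenerate local minimum of the $N$-mode PARAFAC problem. For each $N\ge3$ and $0<\lambda<1$ it is attained, given enough factors, by error-free data with a unique solution. The exact worst case is also found for singular systems, that is, for relaxed cyclic projections onto $N\ge3$ subspaces, when $0<\lambda<N/2$.

## CONTENTS

I. Introduction: The Search for a Best Relaxation Factor

II. The Principle of Cyclic Averaging

III. A Worst-Case Theorem for Block Relaxation

IV. Choice of the Relaxation Factor

V. Application to the PARAFAC Procedure

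VI. Generalization to Singular Systems

VII. The Results in Relation to Other Work on Relaxation

References

## I. INTRODUCTION: THE SEARCH FOR A BEST RELAXATION FACTOR

A factor model with a unique solution is useful only if that solution can be computed. Harshman (1970) found that slow convergence limited what he could learn from the PARAFAC model. His working algorithm, due to Jennrich, solves a least squares problem for each mode in turn. To speed it up he multiplied each step by a relaxation factor, expecting the small gains to compound. He reported 1.2 to 1.3 as the best range overall, and used 1.275 in his tabulated runs.

### Is a "Best Overall" Factor Meaningful?

The best factor for one data set need not suit another. A precise version of the question is therefore a minimax one: among all problems of a given difficulty, how slow can the relaxed algorithm be, and which factor makes the slowest case fastest?

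Near a solution, the algorithm behaves like block SOR applied to the Hessian, with one block for each mode. Let $A=L+D+L^*$ be a Hermitian matrix with $N\ge 2$ blocks, where $D$ is its block diagonal and $L$ is strictly block lower triangular. One sweep with factor $\omega$ multiplies the error by

$$(1)\qquad T_\omega=I-(D/\omega+L)^{-1}A .$$

The spectral radius of $T_\omega$ is the *convergence factor*. Difficulty is measured by bounds

$$(2)\qquad \lambda D\le A\le\Lambda D,\qquad D>0,\qquad 0<\lambda<1<\Lambda .$$

Write $\rho_N(\lambda,\Lambda,\omega)$ for the supremum of the convergence factor over all matrices satisfying (2), with blocks of any sizes. Every positive semidefinite $A$ satisfies $A\le ND$. Thus $\Lambda=N$ is no restriction, and in this case we write $\rho_N(\lambda,\omega)$. Throughout, $0<\omega<2$.

### Traditional Approaches to the Choice of Factor

For two blocks the answer is Young's (1954). As $\lambda\to0$ the best factor tends to 2, and the number of sweeps falls from order $1/\lambda$ to order $1/\sqrt\lambda$. Recent exact results for alternating projections (Fält and Giselsson, 2017), low-rank approximation (Oseledets, Rakhuba and Uschmajew, 2023), and block descent (Peng and Yin, 2024) also concern two blocks.

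With more blocks, Young's theory applies to consistently ordered matrices. For general matrices there are estimates and slow examples (Oswald, 1994; Oswald and Zhou, 2017; Sun and Ye, 2021). These leave gaps of at least a constant factor, so they do not locate the minimax value of $\omega$.

Sections II and III determine $\rho_N(\lambda,\Lambda,\omega)$ exactly, and Section IV minimizes it. Section V shows that PARAFAC problems attain $\rho_N(\lambda,\omega)$, so that the minimax factor for general matrices is also the minimax factor for PARAFAC. Section VI treats singular matrices.

## II. THE PRINCIPLE OF CYCLIC AVERAGING

The first step replaces a matrix of arbitrary size by $N$ real numbers. Call $a=(a_0,\dots,a_{N-1})$ a *profile* if

$$\lambda\le a_l\le\Lambda,\qquad \sum_l a_l=N .$$

Let $\zeta=e^{2\pi i/N}$. To each profile attach the polynomial

$$(3)\qquad p_a(q)=q^N+\omega\sum_{k=1}^{N-1}c_kq^k+\omega-1,\qquad c_k=\frac1N\sum_l a_l\zeta^{lk}.$$

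**Lemma 1:** A number $z\ne0$ is an eigenvalue of $T_\omega$ for some matrix satisfying (2) if and only if $z=q^N$, where $q$ is a root of $p_a$ for some profile $a$.

**Proof:** Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes $T_\omega$ by a similarity, so assume $D=I$. The equation $T_\omega v=zv$ reads

$$(z+\omega-1)v_j+\omega\Big(z\sum_{i<j}A_{ji}v_i+\sum_{i>j}A_{ji}v_i\Big)=0 .$$

Choose $q$ with $q^N=z$ and put $v_j=q^ju_j$, scaled so that $\sum\|u_j\|^2=1$. With indices taken modulo $N$, the equation becomes

$$(4)\qquad (q^N+\omega-1)u_j+\omega\sum_{k=1}^{N-1}q^kA_{j,j+k}u_{j+k}=0 .$$

Multiply by $u_j^*$ and sum over $j$. This shows that $q$ is a root of a polynomial of the form (3), with $c_k=\sum_j u_j^*A_{j,j+k}u_{j+k}$.

Let $u^{(l)}$ be the unit vector with blocks $\zeta^{-lj}u_j$, and set

$$a_l=u^{(l)*}Au^{(l)}=\sum_{k=0}^{N-1}c_k\zeta^{-lk}.$$

These numbers are Rayleigh quotients of $A$, so they lie in $[\lambda,\Lambda]$. Their sum is $Nc_0=N$. Fourier inversion gives the formula for $c_k$ in (3).

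Conversely, given a profile, let $C_a$ be the $N\times N$ circulant with $(j,j+k)$ entry $c_k$. It is Hermitian, has unit diagonal, and has eigenvalues $a_l$. It therefore satisfies (2). If $p_a(q)=0$, a constant vector $u$ solves (4) for $A=C_a$. ∎

By the Ostrowski–Reich theorem, the convergence factor is less than 1 whenever $A$ is positive definite and $0<\omega<2$ (Varga, 1962, Chapter 3). Hence all roots of every $p_a$ lie in the open unit disc.

A second form of (3) will be useful. Put

$$Q(y)=\frac{1+y}{1-y},\qquad \eta=\frac2\omega-1>0 .$$

Summing geometric series gives, for $q^N\ne1$,

$$(5)\qquad p_a(q)=\frac\omega2\,(1-q^N)\Big[\frac1N\sum_l a_lQ(\zeta^lq)-\eta\Big].$$

## III. A WORST-CASE THEOREM FOR BLOCK RELAXATION

Let

$$a^*=(\Lambda,\dots,\Lambda,\nu,\lambda,\dots,\lambda)$$

be the nonincreasing profile with at most one entry strictly between $\lambda$ and $\Lambda$. For $\Lambda=N$ it is $(N-(N-1)\lambda,\lambda,\dots,\lambda)$.

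### The Basic Worst-Case Theorem

**Theorem 1:** For $N\ge2$, $0<\lambda<1<\Lambda$, and $0<\omega<2$,

$$\rho_N(\lambda,\Lambda,\omega)=\max\{|q|^N:\ p_{a^*}(q)=0\}.$$

The circulant $C_{a^*}$ attains this value for every $\omega$. In particular, $\rho_N(\lambda,\omega)$ is the largest value of $|q|^N$ among the roots of

$$(6)\qquad q^N+\omega(1-\lambda)(q^{N-1}+\dots+q)+\omega-1=0,$$

and it is attained by the *equicorrelation matrix*, with 1 on the diagonal and $1-\lambda$ elsewhere.

A complex extremal matrix can be written as a real one with blocks of size two. The supremum over real symmetric matrices is therefore the same.

The largest root modulus is not a convex function of the coefficients, so it is not evident that an extreme profile must be worst. The following lemma takes the place of convexity. Its method is that of "convex directions" in robust control (Rantzer, 1992).

**Lemma 2:** Suppose the profiles $a$ and $b$ differ in exactly two entries, and all roots of $p_a$ and $p_b$ lie in $|q|<r$, where $r<1$. Then the same is true for every profile on the segment from $a$ to $b$.

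**Proof:** Let the two positions be $l$ and $m$. By (5), the polynomial $g=p_b-p_a$ is a nonzero constant times

$$\frac{q\,(1-q^N)}{(1-\zeta^lq)(1-\zeta^mq)} .$$

It has one root at 0, and its other $N-2$ roots lie on the unit circle. Along the circle $q=re^{i\theta}$,

$$\frac{d}{d\theta}\arg(q-x)=\frac12+\frac{r^2-|x|^2}{2|q-x|^2}.$$

The arguments of $p_a$ and $p_b$ thus increase at rates greater than $N/2$. The argument of $g$ increases at a rate of at most $1+(N-2)/2=N/2$.

Consequently $h=p_a/g$ and $h+1=p_b/g$ both have strictly increasing arguments, and each winds $N-1$ times around 0. Each is therefore real and negative at exactly $N-1$ points of the circle. Wherever $h+1$ is negative, so is $h$, so these two sets of points coincide. Since neither $h$ nor $h+1$ vanishes, $h$ takes no value in $[-1,0]$.

It follows that $p_a+\tau g=g(h+\tau)$ has no root on the circle for $0\le\tau\le1$. These polynomials are monic of degree $N$, so by continuity their roots stay inside. ∎

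**Proof of Theorem 1:** Let $r_*$ be the largest root modulus of $p_{a^*}$. Rotating a profile cyclically rotates the roots, and reflecting it ($a_l\mapsto a_{-l}$) conjugates them. All rotations and reflections of $a^*$ thus have the same value $r_*$. Call them the *copies* of $a^*$.

By compactness, there are a profile $a$ and a root $q$ of $p_a$ for which $|q|$ is as large as possible. We may assume $0<|q|<1$. By Lemma 1 it suffices to show that $|q|\le r_*$.

The values $p_b(q)$, as $b$ ranges over all profiles, form a convex set containing 0. If 0 were an interior point, it would lie strictly inside a triangle of three such values. This would remain true after a small increase in $|q|$, contrary to maximality. There is therefore a supporting line through 0. By (5), for some real $\gamma$ the profile $a$ maximizes

$$\sum_l b_lh_l,\qquad h_l=\operatorname{Re}\big(e^{i\gamma}Q(\zeta^lq)\big),$$

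over all profiles $b$.

The points $Q(\zeta^lq)$ are distinct and lie in cyclic order on a circle. Hence no three of the $h_l$ are equal, and the indices at which $h_l$ exceeds any given level are cyclically consecutive. If the $h_l$ are all distinct, the unique maximizer assigns the entries of $a^*$ in decreasing order of $h_l$. It is then a copy of $a^*$.

In general there is a threshold such that the maximizers are the profiles equal to $\Lambda$ where $h_l$ is above it, and to $\lambda$ where $h_l$ is below it. At most two entries remain free. The maximizers thus form either a point or a segment along which only two entries change.

Now change $\gamma$ slightly in either direction. The $h_l$ become distinct, and the new maximizer belongs to the old set of maximizers. A tie is broken in opposite ways in the two directions. Hence the point, or each end of the segment, is a copy of $a^*$. Applying Lemma 2 with $r$ decreasing to $r_*$ gives $|q|\le r_*$.

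Finally, for $\Lambda=N$ we have $c_k=1-\lambda$ for $1\le k<N$, which gives (6). ∎

## IV. CHOICE OF THE RELAXATION FACTOR

### Three Blocks

With $N=3$ and $\omega=1$, equation (6) gives

$$\rho_3(\lambda,1)=(1-\lambda)^{3/2}.$$

The best relaxed value is also explicit.

**Theorem 2:** Let $0<\lambda<1$ and $w=\sqrt{3-2\lambda}$. The unique minimizer of $\rho_3(\lambda,\omega)$ over $0<\omega<2$, and the minimum value, are

$$(7)\qquad \omega_*=1+\frac{(w-1)^2(3+w)}{(w+1)^2(3-w)},\qquad \rho_*=\left[\frac{(w-1)(3+w)}{(w+1)(3-w)}\right]^{3/2}.$$

**Proof:** Put $\mu=1-\lambda$. Factor (6) over the reals as $(q+x)(q^2+yq+m)$, where $|x|<1$. Comparing coefficients gives

$$x+y=xy+m=\omega\mu,\qquad xm=\omega-1 .$$

Eliminating $y$ and $\omega$ gives

$$(8)\qquad m=1-\lambda\,\frac{1-x^2}{1-\mu x+\mu x^2}.$$

The fraction vanishes at $x=\pm1$ and is positive between them. Its critical points satisfy $\mu x^2-2(1+\mu)x+\mu=0$, and the only one in $(-1,1)$ is $x_*=(w-1)/(w+1)$. Therefore

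$$m\ge m_*=x_*\,\frac{3+w}{3-w}>0,$$

with equality only at $x=x_*$. Two of the roots have product $m$, so $\rho_3(\lambda,\omega)\ge m_*^{3/2}$. Equality requires $\omega=1+x_*m_*=\omega_*$.

At $\omega=\omega_*$ the factorization holds with $x=x_*$, $m=m_*$, and $y=(m_*-x_*)/(1-x_*)$. Since $0<x_*<m_*<1$, we have $0<y<m_*$. The quadratic then has conjugate roots of modulus $\sqrt{m_*}>x_*$, and equality holds. ∎

TABLE 1. The minimax factor for three blocks, evaluated from (7)

| $\lambda$ | $\omega_*$ | Worst case at $\omega_*$ | Worst case at $\omega=1$ |
|---|---|---|---|
| 0.50 | 1.082 | 0.330 | 0.354 |
| 0.15 | 1.203 | 0.760 | 0.784 |
| 0.10 | 1.223 | 0.836 | 0.854 |
| 0.05 | 1.245 | 0.916 | 0.926 |
| 0.01 | 1.263 | 0.983 | 0.985 |
| $\to0$ | $3-\sqrt3\approx1.268$ | $\approx1-\sqrt3\,\lambda$ | $\approx1-\tfrac32\lambda$ |

By (7), $\omega_*$ increases as $\lambda$ decreases, but it stays far below 2. In the limit it improves the worst-case speed by the ratio $2/\sqrt3$, or about 15 percent.

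### Any Number of Blocks

Fix $N\ge3$ and $\Lambda>N/(N-1)$. Define

$$\tau(a)=\frac1N\sum_{l=1}^{N-1}a_l\cot\frac{\pi l}{N},\qquad \sigma=\max\Big\{\tau(a):\ a_0=0,\ 0\le a_l\le\Lambda,\ \sum_l a_l=N\Big\}.$$

Equal entries $a_1=\dots=a_{N-1}$ give $\tau=0$, and some weight can be moved from $a_{N-1}$ to $a_1$. Hence $\sigma>0$. For $\Lambda=N$ we have $\sigma=\cot(\pi/N)$.

**Theorem 3:** For fixed $N\ge3$, $\Lambda>N/(N-1)$, and $\omega$, as $\lambda\to0$,

$$(9)\qquad \rho_N(\lambda,\Lambda,\omega)=1-\frac{2\eta}{\eta^2+\sigma^2}\,\lambda+o(\lambda).$$

The minimum over $\omega$ is $1-\lambda/\sigma+o(\lambda)$, and the minimizers tend to $2/(1+\sigma)$.

**Proof:** Write $q=e^{-s}$. By (5), the equation $p_a(q)=0$ is

$$(10)\qquad \frac{a_0}{N}\coth\frac s2=\eta-G(s),\qquad G(s)=\frac1N\sum_{l\ge1}a_lQ(\zeta^le^{-s}).$$

Near $s=0$ the function $G$ is analytic, with derivative bounded uniformly in $a$, and $G(0)=i\tau(a)$.

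For the lower bound, let $a^0$ attain $\sigma$, and take the profile $a_l=\lambda+(1-\lambda)a_l^0$. For small $s$ and $\lambda$ we have $|\eta-G(s)|\ge\sigma/2$, whatever the value of $\eta$. The map

$$s\mapsto2\operatorname{artanh}\frac{\lambda}{N(\eta-G(s))}$$

is therefore a contraction of a disc of radius $O(\lambda)$. Its fixed point solves (10) and satisfies $Ns=2\lambda/(\eta-i\sigma)+O(\lambda^2)$. Thus, uniformly in $\omega$,

$$(11)\qquad \rho_N(\lambda,\Lambda,\omega)\ge1-\frac{2\eta}{\eta^2+\sigma^2}\,\lambda-O(\lambda^2).$$

For the upper bound, fix $\omega$ and take an extremal profile and root. Rotate the profile so that $|\operatorname{Im}s|\le\pi/N$. By (11), $\operatorname{Re}s=O(\lambda)$. Since $\operatorname{Re}Q(y)=(1-|y|^2)/|1-y|^2$, it follows that $\operatorname{Re}G(s)=O(\lambda)$. The real part of (10) now gives

$$\frac{a_0}{N}\,\frac{1-|q|^2}{|1-q|^2}\to\eta,$$

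which forces $s\to0$. Returning to (10), we obtain

$$N\operatorname{Re}s=\frac{2a_0\eta}{\eta^2+\tau(a)^2}\,(1+o(1)).$$

In particular $a_0=O(\lambda)$. Redistributing $a_0$ among the other entries, and reflecting if necessary, shows that $|\tau(a)|\le\sigma+O(\lambda)$. Since $a_0\ge\lambda$, (9) follows.

The coefficient $2\eta/(\eta^2+\sigma^2)$ has its unique maximum $1/\sigma$ at $\eta=\sigma$, and tends to 0 at both ends of its range. The remaining assertions follow from (9) at $\eta=\sigma$ and the uniform bound (11). ∎

With only $\lambda$ given, the limiting minimax factor is therefore

$$(12)\qquad \frac{2}{1+\cot(\pi/N)} .$$

This equals $3-\sqrt3$ for three blocks and 1 for four blocks. For five or more it is less than 1, so that under-relaxation gives the best guarantee.

### Would Separate Factors Help?

To first order in $\lambda$, they would not. Give block $j$ its own fixed factor $\omega_j\in(0,2)$, and let $\bar\eta$ be the mean of the numbers $2/\omega_j-1$. Choose $a^0$ as above, but with $a^0_1,\dots,a^0_{N-1}$ positive and $\tau=\tau(a^0)$ merely close to $\sigma$.

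The corresponding circulant $C_a$ has the simple eigenvalue $\lambda$, with constant unit eigenvector $v$. The sweep matrix is $I-M^{-1}C_a$, where $M=\operatorname{diag}(1/\omega_j)+L$. Direct summation gives $2v^*Mv=\bar\eta-i\tau+O(\lambda)$. Perturbation of a simple eigenvalue then yields an eigenvalue

$$1-\frac{2\lambda}{\bar\eta-i\tau}+O(\lambda^2).$$

Its modulus is at least $1-\lambda/\tau-O(\lambda^2)$. Letting $\tau$ approach $\sigma$ shows that the coefficient $1/\sigma$ cannot be improved.

## V. APPLICATION TO THE PARAFAC PROCEDURE

Let $X$ be any real $N$-mode array with at least two levels in each mode. PARAFAC with $R$ factors minimizes

$$F=\tfrac12\Big\|X-\sum_{n=1}^R b_{n1}\otimes\dots\otimes b_{nN}\Big\|^2 .$$

Relaxed ALS visits the modes cyclically. It moves each loading matrix $\omega$ times the step to its least squares value.

Rescaling the $N$ columns of a factor by constants with product 1 leaves $F$ unchanged. Call a local minimum *nondegenerate* if no column is zero and the kernel of the Hessian $A$ consists only of these rescaling directions. No such direction is confined to one mode, so the block diagonal $D$ is positive definite.

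Since $F$ is quadratic in each mode, a sweep is smooth near such a minimum and has derivative (1) there. It also commutes with rescaling, so it acts on loadings taken up to scale. The *local convergence factor* is the spectral radius of the map induced by $T_\omega$ modulo the kernel of $A$. This is the usual asymptotic rate of ALS (see Uschmajew, 2012; Oseledets et al., 2023).

**Theorem 4:** Let $N\ge3$ and $0<\lambda<1$.

(a) At any nondegenerate local minimum where the nonzero eigenvalues of $D^{-1}A$ are at least $\lambda$, the local convergence factor is at most $\rho_N(\lambda,\omega)$.

(b) For every sufficiently large $R$ there is an error-free $R\times\dots\times R$ array whose $R$-factor solution is nondegenerate and is unique up to scale and order, and for which the smallest nonzero eigenvalue of $D^{-1}A$ is exactly $\lambda$. Its local convergence factor equals $\rho_N(\lambda,\omega)$ for every $\omega$. The loading columns can be chosen to have one common positive cosine in all modes.

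Thus (7) gives the exact minimax relaxation factor for the local convergence of three-mode PARAFAC at nondegenerate minima.

### Arbitrary Data

**Proof of (a):** Let $s_{nj}$ be the perturbation of mode $j$ which equals $b_{nj}$ in column $n$ and is zero elsewhere. The difference $s_{nj}-s_{ni}$ is a rescaling direction, so

$$(13)\qquad A_{ij}s_{nj}=D_is_{ni}.$$

Split each mode into the span of its $s_{nj}$ and the $D_j$-orthogonal complement of that span. By (13), this splits $A$, $D$, and $L$ into direct sums.

On the complementary part $A$ is positive definite and $A\ge\lambda D$, so Theorem 1 applies.

On the first part, write a perturbation as $\sum\epsilon_{nj}s_{nj}$. By (13), a step in mode $j$ subtracts $\omega\sum_i\epsilon_{ni}$ from $\epsilon_{nj}$. Modulo rescaling only the sums $\sum_i\epsilon_{ni}$ matter, and a sweep multiplies them by $(1-\omega)^N$. The product of the roots of (6) has modulus $|1-\omega|$, so $|1-\omega|^N\le|1-\omega|\le\rho_N(\lambda,\omega)$. ∎

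### Synthetic Data with Equally Correlated Factors

**Proof of (b):** In every mode take $R$ unit vectors in $\mathbb R^R$ with common cosine $c\in(0,1)$. They are linearly independent, so the solution is unique by Jennrich's theorem (Harshman, 1970, Section V), grouping modes if $N>3$.

Let $V_j$ be the space of changes in the fitted array obtainable by varying mode $j$. The residual is zero. Hence, after a change of coordinates within each block, $A$ is the Gram matrix of any chosen orthonormal bases of $V_1,\dots,V_N$, and $D=I$. We choose bases which split this matrix into $N\times N$ pieces.

*The splitting.* Index levels and factors by the integers modulo $R$. Define the probability vectors

$$\pi^{(k)}_i=c^k\,[i=0]+\frac{1-c^k}{R}.$$

Here $\pi^{(k)}$ is the $k$-fold convolution of $\pi=\pi^{(1)}$. Let $\xi$ be a primitive $R$th root of unity. The vectors $(\sqrt{\pi_i}\,\xi^{ni})_i$ have the same Gram matrix as the loadings. After complexifying and making a unitary change of coordinates, we may take them as the loadings.

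Put $\chi=i_1+\dots+i_N$. The space $V_j$ then consists of the arrays

$$\sqrt{\pi_{i_1}\cdots\pi_{i_N}}\;f(i_j,\chi),\qquad f\text{ arbitrary}.$$

Different values of $\chi$ give orthogonal pieces. For fixed $\chi$, the inner product is proportional to an expectation, in which $i_1,\dots,i_N$ are drawn independently from $\pi$ and conditioned to have sum $\chi$. The conditional distribution of any one index given another is

$$(14)\qquad K_\chi(i,i')=\frac{\pi_{i'}\,\pi^{(N-2)}_{\chi-i-i'}}{\pi^{(N-1)}_{\chi-i}} .$$

The indices are exchangeable, so $K_\chi$ is self-adjoint for their common marginal distribution. Use its orthonormal eigenfunctions as a basis in every mode. Then $A$ becomes a direct sum of $N\times N$ equicorrelation matrices, one for each eigenvalue $\kappa$ of each $K_\chi$, with off-diagonal entry $\kappa$. Such a matrix has eigenvalues $1-\kappa$ and $1+(N-1)\kappa$.

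Each $K_\chi$ is a positive stochastic matrix, so it has the simple eigenvalue 1. These eigenvalues account for a kernel of dimension $(N-1)R$, which is the dimension of the rescaling directions.

*The slow piece.* Set $c=(y/R)^{1/(N-1)}$, with $y$ in a compact subinterval of $(0,\infty)$, and let $R\to\infty$. For $\chi=0$, the entry $K_0(i,0)$ is the same for all $i\ne0$. The span of the constants and the indicator of 0 is therefore invariant. Its second eigenvalue is

$$\kappa_0=K_0(0,0)-K_0(1,0)=\pi_0\left[\frac{1+(R-1)c^{N-2}}{1+(R-1)c^{N-1}}-\frac{1-c^{N-2}}{1-c^{N-1}}\right]\longrightarrow\frac{y}{1+y}.$$

By continuity in $y$, for all large $R$ we can arrange that $\kappa_0=1-\lambda$ exactly.

*The remaining pieces.* By (14),

$$(15)\qquad K_\chi(i,i')\ge\frac{(1-c)^2}{R}\qquad(i\ne\chi).$$

The remaining eigenfunctions of $K_0$ satisfy $f(0)=0$ and $\sum_i f(i)=0$. By (15), their eigenvalues have modulus at most $1-(1-c)^2$, which tends to 0.

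For $\chi\ne0$, (14) gives $K_\chi(\chi,\chi)\le1/R$. Together with (15), this shows that one step from any state lands on $\chi$ with probability $o(1)$. A second use of (15) shows that every entry of $K_\chi^2$ is at least $(1-o(1))/R$. Hence all eigenvalues of $K_\chi$ other than 1 tend to 0, uniformly in $\chi$.

For large $R$ the minimum is therefore nondegenerate, and the smallest nonzero eigenvalue is $\lambda$. One direct summand is the extremal matrix of Theorem 1. Together with part (a), this gives equality for every $\omega$. ∎

Harshman observed that positively correlated factors slow the algorithm. Part (b) shows that, with many factors, even a small common cosine produces the slowest behavior possible for the given $\lambda$. In three modes a cosine of about $\sqrt{(1-\lambda)/(\lambda R)}$ suffices.

## VI. GENERALIZATION TO SINGULAR SYSTEMS

When a solution is not locally unique, the Hessian has null directions beyond rescaling. Theorem 1 does not cover this case, so we now allow any positive semidefinite $A$ with $D>0$.

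Normalize $D=I$ and write $A=J^*J$, with $J=(J_1,\dots,J_N)$ of full row rank. Then $P_j=J_jJ_j^*$ is an orthogonal projection. Modulo the kernel of $A$, a sweep is

$$(16)\qquad T=(I-\omega P_N)\cdots(I-\omega P_1).$$

The nonzero eigenvalues of $A$ are those of $\sum P_j$. The problem thus becomes one about relaxed cyclic projections.

Put $\varphi=\pi/N$, $\alpha=\lambda/N$, and $t=1-\omega$. Let $r_1$ be the larger modulus of the two roots of

$$(17)\qquad y^2-\big[(2-\omega)\cos\varphi+i\omega(1-2\alpha)\sin\varphi\big]y+t=0 .$$

Define the following functions of $r$:

$$k=\frac{r+t/r}{1+t},\qquad k'=\frac{r-t/r}{1-t},\qquad \Gamma(r)=\frac{(1+t)(r-t)(k-\cos2\varphi)}{(1-t)(r+t)(1-\cos2\varphi)} .$$

If $\omega\ge1$, let $r_*=r_1$. If $\omega<1$, let $r_*$ be the least $r\in[r_1,1]$ for which $\Gamma(r)\ge1-\alpha$.

**Theorem 5:** Let $N\ge3$ and $0<\lambda<N/2$. Over all orthogonal projections on finite-dimensional spaces with $\sum P_j\ge\lambda I$, the largest spectral radius of (16) is $r_*^N$.

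**Proof:** Separating real and imaginary parts of $y+t/y$ in (17) shows that $r_1>\sqrt{|t|}$ and $\Psi(r_1)=1$, where

$$\Psi(r)=\frac{\cos^2\varphi}{k^2}+\frac{(1-2\alpha)^2\sin^2\varphi}{k'^2}.$$

The function $\Psi$ is strictly decreasing for $r>\sqrt{|t|}$, and $\Psi(1)<1$. Hence $r_1<1$. For $t>0$, the function $\Gamma$ is strictly increasing on $[r_1,1]$ and $\Gamma(1)=1$, so $r_*$ is well defined.

*Upper bound.* Suppose $T$ has an eigenvalue $q^N$ with $q=re^{i\theta_0}$ and $r>r_*$. By the choice of root, and conjugation if necessary, assume $0\le\theta_0\le\varphi$. Each factor of (16) shortens every vector outside $\ker P_j$, and these kernels meet only in 0. Thus $r<1$.

Following the eigenvector through a sweep gives a unit vector $x=(x_1,\dots,x_N)$ with

$$(I-\omega P)x=qUx .$$

Here $P=\operatorname{diag}(P_j)$, and $(Ux)_j=x_{j+1}$ cyclically. Taking norms gives $\|Px\|^2=(1-r^2)/(1-t^2)$.

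Let $E_l$ project onto the eigenspace of $U$ for $\zeta^l$, and put $m_l=\|E_lx\|^2$. Taking the inner product of the last display with $x$ gives

$$\sum_l m_le^{i(\theta_0+2l\varphi)}=k .$$

Multiply by $e^{-i\theta_0}$, and separately by $e^{i(\varphi-\theta_0)}$, and take real parts:

$$(18)\qquad k\cos\theta_0\le m_0+(1-m_0)\cos2\varphi,\qquad k\cos(\varphi-\theta_0)\le\cos\varphi .$$

Next let $w=(I-P)x$. Then $\omega w=(qU-t)x$ and $\|w\|^2=(r^2-t^2)/(1-t^2)$. The hypothesis says that $E_0PE_0\ge\alpha E_0$, so $\|E_0w\|^2\le(1-\alpha)\|w\|^2$. Combining this with the first inequality in (18) gives

$$(19)\qquad 1-\alpha\ge g(\cos\theta_0),\qquad g(u)=\frac{(1+t)(r^2+t^2-2rtu)(ku-\cos2\varphi)}{2(1-t)(r^2-t^2)\sin^2\varphi}.$$

Since $r_1<r<1$, we have $\cos\varphi<k<1$. Define $\theta\in(0,\varphi)$ by $k\cos\theta=\cos\varphi$, and put $u_0=\cos(\varphi-\theta)$. The second inequality in (18) says that $\cos\theta_0\in[u_0,1]$.

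To evaluate $g(u_0)$, use the identities

$$ku_0-\cos2\varphi=\sin\varphi\,(\sin\varphi+k\sin\theta),\qquad u_0(\sin\varphi+k\sin\theta)=k\sin\varphi+\sin\theta,$$

$$r^2+t^2-2rtk=\frac{1-t}{1+t}(r^2-t^2),\qquad k(r^2+t^2)-2rt=k'\,\frac{1-t}{1+t}(r^2-t^2).$$

They give

$$g(u_0)=\frac12\Big(1+\frac{k'\sin\theta}{\sin\varphi}\Big)>1-\alpha,$$

where the inequality is a restatement of $\Psi(r)<1$.

If $t\le0$, then $g$ is increasing on $[u_0,1]$. If $t>0$, then $g$ is concave and $g(1)=\Gamma(r)>1-\alpha$. In either case $g>1-\alpha$ throughout $[u_0,1]$, contradicting (19).

*Attainment.* Take $P_j=\Omega^{j-1}P_1\Omega^{1-j}$, with $\Omega$ unitary and $\Omega^N=I$. Then $T=S^N$, where $S=\Omega^{-1}(I-\omega P_1)$.

First let $\Omega=\operatorname{diag}(1,\zeta)$, and let $P_1$ project onto $(\sqrt\alpha,\sqrt{1-\alpha})$. Then $\sum P_j=\operatorname{diag}(\lambda,N-\lambda)$, and (17) is the characteristic equation of $e^{i\varphi}S$. This attains $r_1^N$.

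If $r_*>r_1$, let $\Omega=\operatorname{diag}(1,\zeta,\bar\zeta)$, and let $I-P_1$ project onto $(\sqrt{1-\alpha},\sqrt{\alpha/2},\sqrt{\alpha/2})$. Then $\sum P_j=\operatorname{diag}(\lambda,N-\lambda/2,N-\lambda/2)$. A number $r>t$ is an eigenvalue of $S$ whenever

$$\frac{1-\alpha}{r-t}+\alpha\operatorname{Re}\frac1{r\zeta-t}=\frac1{1-t}.$$

This rearranges to $\Gamma(r)=1-\alpha$, which holds at $r_*$. ∎

For unrelaxed cyclic projections the theorem gives the exact worst case

$$\Big[1-\frac{4\lambda(N-\lambda)}{N^2}\sin^2\frac\pi N\Big]^{N/2}.$$

For any fixed $\omega$, expanding either $\Psi(r)=1$ or $\Gamma(r)=1-\alpha$ about $r=1$ gives

$$r_*^N=1-\frac{2\eta}{\eta^2+\cot^2\varphi}\,\lambda+O(\lambda^2).$$

The uniform lower bound (11) still applies, since the present class includes the positive definite matrices. Hence (12) is the limiting minimax factor here as well.

## VII. THE RESULTS IN RELATION TO OTHER WORK ON RELAXATION

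### Young's Theory

For $N=2$ and $z=q^2$, equation (6) becomes Young's relation $(z+\omega-1)^2=\omega^2(1-\lambda)^2z$. The substitution $v_j=q^ju_j$ comes from that theory and from Varga's (1959) extension to $p$-cyclic matrices. There a pattern of zero blocks leaves a single power of $q$ in the sum in (4). Here every power is retained, and the coefficients are controlled by Rayleigh quotients.

Oseledets et al. (2023) prove Young's formula for two-mode problems, and note that for tensor formats it is only a heuristic. For PARAFAC it can do harm. On the data of Theorem 4(b), applying that formula to the unrelaxed rate gives $\eta$ of order $\sqrt\lambda$. By (11), the convergence factor is then $1-O(\lambda^{3/2})$, which for small $\lambda$ is much slower than using no relaxation.

### Worst-Case Estimates

Sun and Ye (2021) and Lee and Wright (2019) used the equicorrelation matrix as a slow example for cyclic coordinate descent. Theorem 1 shows that it is exactly the slowest for its $\lambda$, at every relaxation factor and against blocks of any size.

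Oswald's (1994) estimate for general matrices depends logarithmically on $N$. That dependence reappears in Theorem 3, where $\sigma=(\Lambda/\pi)\log N+O(1)$ for fixed $\Lambda$.

For cyclic projections, Badea, Grivaux and Müller (2012) bound the rate in terms of a Friedrichs number, which equals $1-\lambda/(N-1)$ in the present notation. Feshchenko (2019) studies the optimal bound for the norm of a single unrelaxed sweep. Theorem 5 gives the exact worst asymptotic rate, with relaxation. Its extremal examples are related to the equally spaced lines used by Oswald and Zhou (2017).

The use of a convex set of polynomial values in Section III comes from the edge theorem of Bartlett, Hollot and Huang (1988), as the phase comparison in Lemma 2 comes from Rantzer (1992).

### Harshman's Experiments

The limit $3-\sqrt3\approx1.268$ is close to the 1.275 that Harshman used. The theorems give his choice a mathematical justification, since it is nearly minimax for the local convergence of ill-conditioned three-mode problems. They do not show that his particular data sets were near the worst case. His runs began at random points, and an individual problem may benefit much more from a larger factor. The results also make no claim about factors that change from sweep to sweep, about random orders, or about extrapolation between sweeps.
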